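# How Fast Can Data Encoding Concentrate? Exact Exponents and Optimal Depths for Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Let independent Gaussian features of variance at least $\sigma^2$ be loaded into $D$ layers of a parameterized quantum circuit. Li, Ye, Zhao and Wang showed that the average encoded state approaches the maximally mixed state at the rate $e^{-D\sigma^2}$, whatever the means of the features. They also suggested that some circuits concentrate faster as the number $n$ of qubits grows. We determine how far this rate can be improved while remaining valid for all means. For Clifford entanglers, the best number that can replace $D$ is exactly the minimum cost of a Pauli path. For the CNOT ring behind their suggestion, it is at most $D+3$ once the ring is wide enough. In contrast, we construct layer-dependent, constant-depth, nearest-neighbor CNOT entanglers on the $k$-dimensional lattice for which the Rényi-2 divergence is at most $n\exp(-\Omega(\sigma^2D\min\{D^k,n\}))$, once $D$ exceeds a constant multiple of $1+\sigma^{-2}$. A matching lower bound holds for all constant-depth nearest-neighbor entanglers. For fixed $\sigma$, the earliest depth at which all such data can concentrate is therefore $\Theta((\log n)^{1/(k+1)})$ on the lattice. For constant-depth entanglers with unrestricted connectivity it is $\Theta(\log\log n)$.

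## 1 Introduction

A quantum classifier sees classical data only through the circuit that encodes it. When there are more features than qubits, a common strategy loads them as rotation angles over many layers, with entangling gates in between. Depth has a price, since the variation within a class acts as noise on the average state of that class.

Li, Ye, Zhao and Wang [1] quantified this price. Consider $n$ qubits, $D$ layers of $U3$ gates separated by CNOT or CZ gates, and independent Gaussian features of variance at least $\sigma^2$. They proved that the average encoded state $\bar\rho$ satisfies
$$D_2(\bar\rho\,\|\,\mathbb 1)\le\log\big(1+(2^n-1)e^{-D\sigma^2}\big).\tag{1}$$
The bound holds for all means, so it is a property of the circuit alone. In their simulations of a CNOT ring, the divergence fell much faster than (1), and faster for wider circuits. They left open whether the structure of a circuit can force such behavior [1, Sec. 4.1].

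The difficulty is that the means act as arbitrary single-qubit gates in every layer, and such gates can undo the scrambling done by the entanglers. This paper answers the question with the following results.

- For any Clifford entanglers, we identify the largest number that can replace $D$ in (1) for all $\sigma$ (Theorem 2).
- For the CNOT ring with $n\ge7$, this number is at most $(1+O(1/n))D+O(1)$. Widening the ring gives no speed-up that holds for all data (Theorem 1).
- On a $k$-dimensional lattice, suitable constant-depth CNOT entanglers raise the exponent from $\sigma^2D$ to order $\sigma^2D\min\{D^k,n\}$ when $D\gtrsim1+\sigma^{-2}$. No constant-depth nearest-neighbor entanglers achieve a higher order (Theorem 3).
- With unrestricted connectivity and fixed $\sigma$, two rounds of CNOT gates per layer can force concentration at the optimal depth $\Theta(\log\log n)$. One round needs depth $\Omega(\log n)$ (Theorem 4).

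**Related Work.** Ref. [2] extended (1) to arbitrary entanglers. For noisy circuits, entropy contraction gives bounds of the form $ne^{-\Omega(D)}$ [3, 4]. Random circuits of two-qubit gates converge no faster than $e^{-O(D)}$ on average [5].

The closest work is that of Quek et al. [6]. They built noisy circuits that are superpolynomially close to maximally mixed at depth $\tilde O(\log^{2/k}n)$ on $k$-dimensional lattices, and at depth $\mathrm{poly}\log\log n$ in general. Shallow scramblers and encoders have been developed further since then [7, 8]. These constructions prescribe all their gates. Ours attain the optimal order of depth, and they still work when an arbitrary single-qubit gate is inserted on every qubit in every layer.

Several of our tools are borrowed. Pauli path expansions are standard [9, 10]. For non-random circuits, Ref. [10] controls interference between paths at the price of a binomial factor, which we avoid by using the Schwarz lemma. Noisy CNOT ladders were analyzed in [11], gliders of Clifford circuits in [12], and the effect of low-weight Pauli orbits on relaxation rates in [13]. Bounding all paths through their supports is the wide trail strategy of cipher design [14]. Our one-dimensional network adapts the analysis of interleaved accumulators and their stopping sets [15, 16]; accumulators have also been used for quantum codes [17]. The light-cone bound inverts the noise as in probabilistic error cancellation [18].

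### 1.1 Background

**Quantum Divergence.** We write $\mathbb 1=I/2^n$ and $\log=\log_2$. The Petz–Rényi divergence of order two is $D_2(\rho\|\mathbb 1)=\log(2^n\operatorname{Tr}\rho^2)$. It is additive on tensor products.

**Encoding Circuits.** A circuit $\mathcal C$ of depth $D$ starts in $|0\rangle^{\otimes n}$. Layer $d$ consists of a column of single-qubit encoding gates followed by a fixed entangler $E_d$. The last entangler has no effect on the divergence. Unless stated otherwise, each encoding gate is $U3=R_zR_yR_z$, where $R_G(x)=e^{-ixG/2}$. A *round* is a set of two-qubit gates on disjoint pairs.

**Data.** Every rotation receives its own feature $x_\ell$. We call the data *$\sigma$-IGD* if the features are independent Gaussians with arbitrary means $\mu_\ell$ and variances $\sigma_\ell^2\ge\sigma^2>0$. With $\bar\rho=\mathbb E[\rho(\boldsymbol x)]$, define
$$\Delta(\mathcal C,\sigma)=\sup_{\sigma\text{-IGD}}D_2(\bar\rho\,\|\,\mathbb 1).$$
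This is the best possible right-hand side of (1) for the circuit $\mathcal C$.

**Pauli Paths.** Suppose the entanglers are Clifford, and consider Pauli strings up to phase. A *path* starts at a non-identity string in $\{I,Z\}^{\otimes n}$ and passes through the gates in order.

- An entangler conjugates the string.
- A rotation whose generator $G$ commutes with the string leaves it unchanged, at no cost.
- A rotation whose generator anticommutes with the string costs one unit. The path may then keep the string or multiply it by $G$.

Let $w(\mathcal C)$ be the minimum cost of a path. Rotations never change the support of a string, and a $U3$ column charges at least one unit for each qubit in the support.

## 2 Main Results

### 2.1 A Warm-up Case

We begin with the circuit simulated in [1]. Its encoding gates are single $R_y$ rotations. Each entangler applies the CNOT gates $1\to2$, $2\to3$, …, $(n-1)\to n$, $n\to1$ in this order.

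**Theorem 1.** *For the CNOT ring with $n\ge7$ qubits, every depth $D$ and every $\sigma>0$,*
$$\Delta(\mathcal C,\sigma)\ge\log\big(1+e^{-W\sigma^2}\big),\qquad W=\begin{cases}D+3,&D\le2n-12,\\[2pt] D+41\left\lceil\frac{D}{2n-2}\right\rceil,&\text{otherwise.}\end{cases}$$

For suitable means, a wide ring therefore concentrates at essentially no more than the rate of a circuit without entanglers. The speed-up with width observed in [1] cannot persist for all data.

**Sketch of Proof.** Away from qubit 1, the entangler maps $XYYX$ to $YIY$, and $YIY$ to $ZYYZ$. An $R_y$ column can turn the last string back into the first. Since $Y$ commutes with $R_y$, this cycle costs two units every two layers. Appendix A gives the details.

### 2.2 General Case

One cheap path prevents fast concentration. The next theorem shows that nothing else does: the exponentially many paths cannot combine to beat the exponent of the cheapest one, however small $\sigma$ is.

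**Theorem 2 (Exact Exponent).** *Let $\mathcal C$ consist of Clifford entanglers and single-qubit Pauli rotations, each with its own feature, and let $w=w(\mathcal C)$. For every $\sigma>0$,*
$$\log\big(1+e^{-w\sigma^2}\big)\le\Delta(\mathcal C,\sigma)\le\log\big(1+(2^n-1)e^{-w\sigma^2}\big).$$

For $U3$ columns we have $w\ge D$, which recovers (1). Letting $\sigma\to\infty$ shows that no number larger than $w$ can replace $D$ in (1). The proof is in Appendix B.

We next ask how much local entanglers can achieve. Place $n=N^k$ qubits on the lattice $\{1,\dots,N\}^k$, where $N\ge2$ is a power of two. Call a circuit *$r$-local* if each entangler consists of at most $r$ rounds of nearest-neighbor two-qubit unitaries.

**Theorem 3 (Optimal Concentration on Lattices).** *There are an absolute constant $r_0$ and constants $c,C>0$, depending only on $k$, with the following properties.*

*(a) For every $N$ there is a sequence of entanglers $E_1,E_2,\dots$, each made of at most $r_0$ rounds of nearest-neighbor CNOT gates, such that for all $\sigma>0$ and $D\ge C(1+\sigma^{-2})$ the resulting circuit of depth $D$ satisfies*
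$$\Delta(\mathcal C,\sigma)\le n\exp\big(-c\,\sigma^2D\min\{D^k,n\}\big).$$

*(b) Consider any $r$-local circuit of depth $D\ge\sigma^{-2}$, Clifford or not. If all variances equal $\sigma^2$, then for every choice of means*
$$D_2(\bar\rho\,\|\,\mathbb 1)\ge n\exp\big(-4\sigma^2D\min\{(2rD)^k,n\}\big).$$

Even on a line, the exponent in (1) can thus be raised to order $\sigma^2D^2$ for $D\le n$, while the prefactor falls from $2^n-1$ to $n$.

**Sketch of Proof.** We use a gate with two inputs and two outputs, at least three of which are occupied by any path that enters it. Five staircases of this gate, separated by random permutations, force every path to occupy a constant fraction of a line at one of six predetermined times. The circuit waits at each of these times, and the path pays for its whole support in every waiting layer. Nesting the construction handles higher dimensions. Part (b) holds because the noise inside a light cone can be inverted at a cost exponential in the cone's space-time volume. The full proof is in Appendix C.

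**Corollary 3.1.** *Fix $k$, $r\ge r_0$, $\sigma>0$ and $\epsilon\in(0,1)$. As $n\to\infty$, the least depth at which some $r$-local circuit satisfies $\Delta(\mathcal C,\sigma)\le\epsilon$ is $\Theta((\log n)^{1/(k+1)})$.*

When any two qubits may interact, a second round of CNOT gates changes this depth exponentially.

**Theorem 4 (Unrestricted Connectivity).** *Fix $\sigma>0$, and let $n$ be a sufficiently large multiple of four.*

*(a) Some circuit of depth $O(\log\log n)$, with two rounds of CNOT gates per entangler, has $\Delta(\mathcal C,\sigma)\le1/n$.*

*(b) Fix $r$. Every circuit with $r$ rounds of arbitrary two-qubit unitaries per entangler and depth $D\le(\log\log n)/(2r)$ has $\Delta(\mathcal C,\sigma)\ge n^{1-o(1)}$.*

*(c) Every circuit with one round of CNOT or CZ gates per entangler has $\Delta(\mathcal C,\sigma)\ge n\log(1+e^{-2D\sigma^2})$.*

The proof is in Appendix D.

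Theorems 3(a) and 4(a) also apply to hardware noise. Each averaged $U3$ gate may be replaced by any unital qubit channel whose Bloch matrix has norm at most $e^{-\sigma^2/2}$ (see the remark in Appendix B). This includes depolarizing noise, as in [6], composed with arbitrary single-qubit gates.

## 3 Applications in Quantum Supervised Learning

Because our upper bounds hold for all means, they extend beyond independent features.

**Definition 5 (Smoothed Classes).** A class is *$\sigma$-smoothed* if its inputs have the form $\boldsymbol u+\boldsymbol g$, where $\boldsymbol u$ has an arbitrary distribution and $\boldsymbol g\sim\mathcal N(0,\sigma^2I)$ is independent of $\boldsymbol u$.

Examples are $\sigma$-IGD data, Gaussians with covariance at least $\sigma^2I$, and any data set with added Gaussian noise of variance $\sigma^2$.

Take $K$ equally likely classes with average encoded states $\bar\rho_1,\dots,\bar\rho_K$. The best probability of identifying the class from one copy of an encoded input is
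$$p_{\rm succ}=\max_{\{\Pi_y\}}\frac1K\sum_{y=1}^K\operatorname{Tr}(\Pi_y\bar\rho_y),$$
where the maximum is over all POVMs.

**Proposition 6.** *Fix $k$, $r$ and $\sigma$. There are constants $c_1,C_1>0$ such that the following holds for large $n$.*

*(a) For the circuit of Theorem 3(a) with $D\ge C_1(\log n)^{1/(k+1)}$, any $K$ $\sigma$-smoothed classes have $p_{\rm succ}\le1/K+n^{-1/2}$.*

*(b) For every $r$-local circuit with $D\le c_1(\log n)^{1/(k+1)}$, some two $\sigma$-IGD classes have $p_{\rm succ}\ge1-n^{-1/2}$.*

The discrimination bound of [1] takes effect at depth of order $n/\sigma^2$. Proposition 6 locates, up to a constant factor, the first depth at which a local circuit can defeat single-copy discrimination for all smoothed data. The proof is in Appendix E.

## 4 Discussion

For Clifford entanglers, the exponent of concentration is a combinatorial quantity, the cost of the cheapest Pauli path. For the CNOT ring it stays linear in $D$, with a slope that does not grow with the width. For other constant-depth entanglers it grows like the space-time volume of a light cone, which is the largest order possible. Depth $o(\log n)$ is therefore not enough to protect an encoding, even if trainable single-qubit gates are added to every layer.

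Our constructions use the probabilistic method and have very poor constants, so Theorems 3(a) and 4(a) are asymptotic statements. The results concern average states and do not bound classifiers that use many copies of one input. The constructed entanglers also change from layer to layer, as the model of [1] allows. We do not know the optimal exponent for a single translation-invariant entangler repeated in every layer.

## References

[1] G. Li, R. Ye, X. Zhao, X. Wang. Concentration of data encoding in parameterized quantum circuits. arXiv:2206.08273.

[2] X. Wang, H.-X. Tao, R.-B. Wu. Predictive performance of deep quantum data re-uploading models. arXiv:2505.20337.

[3] D. Aharonov, M. Ben-Or, R. Impagliazzo, N. Nisan. Limitations of noisy reversible computation. arXiv:quant-ph/9611028.

[4] A. Müller-Hermes, D. Stilck França, M. M. Wolf. Entropy production of doubly stochastic quantum channels. J. Math. Phys. 57, 2016.

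[5] A. Deshpande et al. Tight bounds on the convergence of noisy random circuits to the uniform distribution. arXiv:2112.00716.

[6] Y. Quek, D. Stilck França, S. Khatri, J. J. Meyer, J. Eisert. Exponentially tighter bounds on limitations of quantum error mitigation. arXiv:2210.11505.

[7] M. Folkertsma, L. Grevink, J. Helsen, A. Dutkiewicz. Arts & crafts: Strong random unitaries and geometric locality. arXiv:2605.03023.

[8] E. Anand, E. Gorokhovsky, J. Hritz, J. Sun. Good stabilizer codes from shallow Clifford circuits with random matchings. arXiv:2608.18536.

[9] N. A. Nemkov, E. O. Kiktenko, A. K. Fedorov. Fourier expansion in variational quantum algorithms. Phys. Rev. A 108, 2023.

[10] T. Schuster, C. Yin, X. Gao, N. Y. Yao. A polynomial-time classical algorithm for noisy quantum circuits. arXiv:2407.12768.

[11] D. Bultrini et al. The battle of clean and dirty qubits in the era of partial error correction. arXiv:2205.13454.

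[12] J. Gütschow, S. Uphoff, R. F. Werner, Z. Zimborás. Time asymptotics and entanglement generation of Clifford quantum cellular automata. J. Math. Phys. 51, 2010.

[13] H. E. Kim, A. D. Kim, J. Y. Lee. Liouvillian gap in dissipative Haar-doped Clifford circuits. arXiv:2602.03234.

[14] J. Daemen, V. Rijmen. The wide trail design strategy. Cryptography and Coding, 2001.

[15] L. Bazzi, M. Mahdian, D. A. Spielman. The minimum distance of turbo-like codes. IEEE Trans. Inf. Theory 55, 2009.

[16] A. Graell i Amat, E. Rosnes. Good concatenated code ensembles for the binary erasure channel. IEEE J. Sel. Areas Commun. 27, 2009.

[17] R. Y. Zhang. Linear-time encodable quantum codes near the CSS GV bound. arXiv:2610.01277.

[18] K. Temme, S. Bravyi, J. M. Gambetta. Error mitigation for short-depth quantum circuits. Phys. Rev. Lett. 119, 2017.

[19] D. E. Knuth. The Art of Computer Programming, Vol. 3, Sec. 5.3.4.

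---

# Supplementary Material

Operators carry the inner product $\langle A,B\rangle=2^{-n}\operatorname{Tr}(A^\dagger B)$ and its norm $\|\cdot\|$, so the Pauli strings are orthonormal. The operator norm is $\|\cdot\|_\infty$.

Let $\Phi$ be the encoding channel averaged over the data. By independence, it is the composition of the entanglers and the averaged rotations. Put $Z_S=\prod_{j\in S}Z_j$ and $v_0=\sum_{S\ne\emptyset}Z_S$. Then $2^n\bar\rho=I+\Phi(v_0)$, and hence
$$D_2(\bar\rho\,\|\,\mathbb 1)=\log\big(1+\|\Phi(v_0)\|^2\big),\qquad\|v_0\|^2=2^n-1.\tag{S1}$$

## A Proof of Theorem 1

**Lemma S1.** *Let $G$ be a Pauli generator, let $\Pi^\pm(O)=(O\pm GOG)/2$, and let $\mathcal R_\mu$ be conjugation by $R_G(\mu)$. For $x\sim\mathcal N(\mu,s^2)$,*
$$\mathbb E[\mathcal R_x]=\Pi^++e^{-s^2/2}\,\mathcal R_\mu\Pi^-.$$

*Proof.* Strings that commute with $G$ are fixed. If $P$ anticommutes with $G$, then $\mathcal R_x(P)=\cos x\,P+\sin x\,(-iGP)$. Now use $\mathbb E[e^{ix}]=e^{-s^2/2}e^{i\mu}$. ∎

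**Lemma S2.** *If $\mathcal C$ has a path of cost at most $W$, then $\Delta(\mathcal C,\sigma)\ge\log(1+e^{-W\sigma^2})$.*

*Proof.* Set all variances to $\sigma^2$. Take the mean $\pi/2$ at each rotation where the path changes its string, and $0$ elsewhere. By Lemma S1, each averaged gate then permutes the Pauli strings and rescales them, so different terms of $v_0$ never combine. The last string of the path has a coefficient of modulus at least $e^{-W\sigma^2/2}$ in $\Phi(v_0)$. Apply (S1). ∎

It remains to find a cheap path in the ring. A CNOT $c\to t$ maps $X_c\mapsto X_cX_t$ and $Z_t\mapsto Z_cZ_t$, and it fixes $Z_c$ and $X_t$. The ring entangler therefore acts by
$$X_jX_{j+1}\mapsto X_j\ \ (j<n),\qquad X_n\mapsto X_nX_1,\qquad Z_j\mapsto Z_{j-1}Z_j\ \ (j\ge3),\qquad Z_2\mapsto Z_nZ_1Z_2.$$
An $R_y$ column charges one unit for each letter $X$ or $Z$, and lets the path replace that letter by either of the two.

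**1) Moving along the ring.** For $3\le j\le n-4$, the rules above give
$$X_jZ_{j+2}X_{j+4}\ \mapsto\ X_jY_{j+1}Y_{j+2}X_{j+3}\ \mapsto\ Y_jY_{j+2}\ \mapsto\ Z_{j-1}Y_jY_{j+1}Z_{j+2}.$$
Start at $Z_{n-4}Z_{n-2}Z_n$, and let the first column turn it into the first string above with $j=n-4$. This costs 3. Whenever the fourth string appears, turn it into the second string with $j$ lowered by one.

After the first column, even columns cost 2 and odd columns cost 0. Column $2n-12$ receives the four-letter string on qubits $3,\dots,6$. So for $D\le2n-12$ the total cost is $3+2\lfloor D/2\rfloor\le D+3$.

**2) Passing qubit 1.** In column $2n-12$ choose $Z_3Y_4Y_5Z_6$, which the entangler maps to $Z_2X_4Z_6$.

A single letter $X$ or $Z$ at a qubit $j\ge3$ can move to $j-1$ in two layers at cost 3, using $Z_j\mapsto Z_{j-1}Z_j$ and then $X_{j-1}X_j\mapsto X_{j-1}$. At qubit 2 it can move to $n$ in two layers at cost 4, using $Z_2\mapsto Z_nZ_1Z_2$ and then $X_nX_1X_2\mapsto X_n$.

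Move all three letters together five times. They are never adjacent in the cyclic order $2,3,\dots,n$, so their supports stay disjoint. Each letter leaves qubit 2 exactly once, so these ten layers cost $45+3=48$. The support is then $\{n-4,n-2,n\}$ again, and the path can repeat.

One period has $2n-2$ layers and costs $(2n-9)+48=(2n-2)+41$. The cost of any initial part of a period also exceeds its length by at most 41. Lemma S2 completes the proof. ∎

## B Proof of Theorem 2

The lower bound is Lemma S2.

For the upper bound, put $\lambda=e^{-\sigma^2/2}$ and $\lambda_\ell=e^{-\sigma_\ell^2/2}\le\lambda$. For $z\in\mathbb C$, replace the $\ell$-th averaged rotation in $\Phi$ by
$$\mathcal T_\ell(z)=\Pi_\ell^++z\,\frac{\lambda_\ell}{\lambda}\,\mathcal R_{\mu_\ell}\Pi_\ell^-.$$
Call the resulting linear map $\Phi_z$. It is a polynomial in $z$, and $\Phi_\lambda=\Phi$ by Lemma S1.

The maps $\Pi_\ell^\pm$ are complementary orthogonal projections, and $\mathcal R_{\mu_\ell}$ is a unitary that preserves their ranges. Hence $\mathcal T_\ell(z)$ is a contraction for $|z|\le1$, and $\|\Phi_z(v_0)\|\le\|v_0\|$ on the closed unit disc.

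Expanding gate by gate writes $\Phi_z(v_0)$ as a sum over paths, in which a path of cost $t$ carries the factor $z^t$. So for every unit vector $u$, the function
$$f(z)=z^{-w}\langle u,\Phi_z(v_0)\rangle$$
is a polynomial. On the unit circle $|f|\le\|v_0\|$, and the maximum modulus principle gives $|f(\lambda)|\le\|v_0\|$. Since $u$ is arbitrary,
$$\|\Phi(v_0)\|^2\le\lambda^{2w}\|v_0\|^2=(2^n-1)e^{-w\sigma^2}.$$
Now apply (S1). ∎

**Remark.** A unital qubit channel has the matrix $1\oplus B$ in the Pauli basis. If $B$ has operator norm at most $\lambda$, the same argument applies to $1\oplus(z/\lambda)B$. A path may now change any non-identity letter into any other, and it pays one unit for each qubit of its support in each column. The cost estimates in Appendices C and D use only supports, so they hold for these paths too.

## C Proof of Theorem 3

**Outline of Proof.** Step 1 replaces paths by patterns of supports. Step 2 builds a network on a line in which every nonempty pattern is large at one of six times. Step 3 extends it to cubes, and Step 4 assembles the entanglers. Step 5 proves the lower bound.

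**1) From paths to patterns.** A *register* is a pair of qubits, whose basis states we identify with $\mathbb F_4=\{0,1,\omega,\omega+1\}$. On two registers define
$$M:\ |u,v\rangle\mapsto|u+v,\ u+\omega v\rangle.$$
This is an invertible binary linear map, and hence a CNOT circuit. Its four *legs* are the two input registers and the two output registers. Given a Pauli string and its image under $M$, a leg is *active* if the corresponding string is not the identity on it.

**Lemma S3.** *A non-identity string makes at least three legs of $M$ active.*

*Proof.* The $X$-part of the string is transformed by the binary matrix $M$, and the $Z$-part by $(M^{-1})^{\top}$. Over $\mathbb F_4$, all entries of $M$ and $M^{-1}$ are nonzero. So both binary matrices consist of four invertible $2\times2$ blocks.

One of the two parts is nonzero. If it occupies exactly one input register, its image occupies both outputs. If it occupies both inputs, its image occupies at least one output. ∎

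A *network* is a sequence of steps, each applying $M$ or SWAP to disjoint pairs of adjacent registers. A step may be idle. A *pattern* declares each register active or inactive before and after each step, subject to three rules:

- an untouched register keeps its status;
- SWAP exchanges the two statuses;
- each $M$ has zero, three or four active legs.

Unions of patterns are patterns. A pattern that is nonempty at one time is nonempty at all times. The *size* of a pattern is the number of registers active at the start of a step, summed over all steps.

Use each step as the entangler of one layer. Columns preserve supports, so by Lemma S3 every path defines a nonempty pattern. The cost of the path is at least the size of this pattern.

**2) A network on a line.** Put $\delta=10^{-12}$.

**Lemma S4.** *For every $L\ge1$ there is a network on a line of $L$ registers, with at most $9L$ steps and six marked times, having the following property. In every nonempty pattern, the numbers of active registers at the marked times sum to more than $\delta L$.*

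*Proof.* For $L=1$ take no steps and mark the initial time six times. Let $L\ge2$.

A *staircase* applies $M$ to $(1,2),(2,3),\dots,(L-1,L)$ in this order. Take five staircases separated by four independent uniformly random permutations of the registers. Odd–even transposition sort implements any permutation in at most $L$ steps of adjacent swaps [19], so at most $9L$ steps are needed. Mark the initial time and the end of each staircase.

Call a pair $(A,B)$ of nonempty sets *admissible* if some pattern of one staircase has active inputs $A$ and active outputs $B$. Call it *light* if in addition $|A|+|B|\le\delta L$. Permutations preserve cardinality. It therefore suffices to find permutations for which no nonempty pattern is light in all five staircases.

*Structure of one staircase.* Let *bond $i$* be register $i$ between the gates $(i-1,i)$ and $(i,i+1)$. Bond 1 is input 1, and bond $L$ is output $L$. The legs of gate $(i,i+1)$ are the bonds $i$ and $i+1$, input $i+1$ and output $i$. The rule for $M$ says:

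- if neither bond is active, the other two legs are inactive;
- if exactly one bond is active, both other legs are active;
- if both bonds are active, at least one other leg is active.

Let $R$ be the set of active bonds, and put $a=|A|$, $b=|B|$, $s=a+b$. These rules have three consequences.

(i) $|R|\le s$. To see this, assign input 1 to bond 1, and assign to each active bond $i+1$ an active member of $\{\text{input }i+1,\ \text{output }i\}$.

(ii) Every maximal interval $[i,j]$ of $R$ has $i\in A$ and $j+1\in A\cup\{L+1\}$.

(iii) If $i\in A$, then $i\in R$ or $i-1\in R$.

Reversing time and reflecting the line maps the rules of a staircase to themselves. Every count below therefore also holds with inputs and outputs exchanged.

*Counting admissible pairs.* Let $\nu(a,b)$ be the number of admissible pairs of sizes $a$ and $b$. By (ii), at most $a/2$ maximal intervals of $R$ avoid $L$. Their left endpoints can be chosen in at most $(2eL/a)^{a/2}$ ways, because $\sum_{i\le t}\binom Li\le(eL/t)^t$ for $0<t\le L$.

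Suppose there are $t$ such intervals. Their lengths, together with the possibly zero length of the interval containing $L$, sum to at most $s$ by (i). This leaves at most $\binom{s+1}{t+1}\le2^s$ choices, which determine $R$. Given $R$, only gates with two active bonds have any freedom, with three options each.

Using the symmetry and the fact that $(eL/t)^t$ increases on $(0,L]$, we get
$$\nu(a,b)\le6^s\Big(\frac{2eL}{a}\Big)^{a/2}\qquad\text{and}\qquad\nu(a,b)\le6^s\Big(\frac{4eL}{s}\Big)^{s/4}.\tag{S2}$$

*The outer staircases.* Let $q(a)$ be the fraction of $a$-element sets that occur as the input of a light pair. Write such a set as $A=\{i_1<\dots<i_a\}$, put $i_{a+1}=L+1$, and let $I_l=[i_l,i_{l+1})$. The lengths of these intervals determine $A$.

By (ii), $R$ is a union of some of the $I_l$. By (iii), it contains $I_1$ and at least one of any two consecutive intervals. So some $h=\lceil a/2\rceil$ of the intervals have total length at most $|R|\le\delta L$.

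At most $x^h/h!$ tuples of $h$ positive integers have sum at most $x$. The number of possible sets $A$ is therefore at most
$$\binom ah\frac{(\delta L)^h}{h!}\,\frac{L^{a-h}}{(a-h)!}=\binom ah^2\frac{\delta^hL^a}{a!}\le\Big(\frac{4e\sqrt\delta\,L}{a}\Big)^a.$$
Since $\binom La\ge(L/a)^a$,
$$q(a)\le(4e\sqrt\delta)^a.\tag{S3}$$

*Two staircases together.* Fix a set of $a$ outputs of the third staircase. Let $p(a)$ be the probability that it continues through the fourth and fifth staircases with both pairs light. Each permutation sends a fixed set to a uniformly random set of the same size. By a union bound, (S2) and (S3),
$$p(a)\le\sum_{b\ge1}\frac{\nu(a,b)}{\binom La}\,q(b)\le\big(6\sqrt{2e}\big)^a\Big(\frac aL\Big)^{a/2}\sum_{b\ge1}\big(24e\sqrt\delta\big)^b\le14^a\Big(\frac aL\Big)^{a/2}.$$
By symmetry, the same bound holds for continuing a set of inputs of the third staircase backwards through the first two.

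*The middle staircase.* The forward and backward continuations use independent permutations. Using the second bound in (S2), the probability that some nonempty pattern is light in all five staircases is at most
$$\sum_{\substack{a,b\ge1\\ a+b\le\delta L}}\nu(a,b)\,p(a)\,p(b)\le\sum_{1\le s\le\delta L}s\cdot84^s\Big(\frac{4eL}{s}\Big)^{s/4}\Big(\frac sL\Big)^{s/2}\le\sum_{s\ge1}s\big(84(4e\delta)^{1/4}\big)^s.$$
Since $84(4e\delta)^{1/4}<0.16$, the last sum is less than 1. Suitable permutations therefore exist. ∎

**3) Networks on cubes.**

**Lemma S5.** *For all $i\ge0$ and $L\ge1$ there is a network $\mathcal G_i$ on the cube $\{1,\dots,L\}^i$ of registers, with at most $3\cdot6^iL$ steps, in which every nonempty pattern has size at least $\delta^iL^{i+1}$.*

*Proof.* Let $\mathcal G_0$ consist of $L$ idle steps on one register.

For $i\ge1$, divide the cube into $L$ slices according to the last coordinate. Run the network of Lemma S4 along the last axis, on all lines simultaneously. At each marked time, pause and run $\mathcal G_{i-1}$ on all slices simultaneously. The numbers of steps satisfy $T_0=L$ and $T_i\le9L+6T_{i-1}$, so $T_i\le(2.8\cdot6^i-1.8)L$.

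Call a slice active if it contains an active register. Its status does not change during a pause. Between pauses, the set of active slices is the union of the patterns on the individual lines. So the active slices form a nonempty pattern of the line network.

By Lemma S4, more than $\delta L$ of the $6L$ copies of $\mathcal G_{i-1}$ carry a nonempty pattern. By induction, each of them contributes at least $\delta^{i-1}L^i$ to the size. ∎

**4) Proof of part (a).** Pair the qubits along the first axis, giving an $(N/2)\times N\times\dots\times N$ lattice of registers. Two adjacent registers form a path or a cycle of four qubits. CNOT gates along the edges of either graph generate all invertible linear maps of four bits. So one network step takes at most $r_0$ rounds, for an absolute constant $r_0$.

Put $\tau=3\cdot6^k$ and arrange the layers in epochs $t=0,1,2,\dots$. In epoch $t$, tile the register lattice by dyadic cubes of side $L_t=\min\{2^t,N/2\}$. Run $\mathcal G_k$ in every cube, padded with idle steps to length exactly $\tau L_t$. This defines $E_1,E_2,\dots$ independently of $D$ and $\sigma$.

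Let $D\ge\tau$. Let $L$ be the side used in the last completed epoch, and let $g\ge1$ be the number of completed epochs with this side. Epochs with smaller sides take fewer than $\tau L$ steps in total, and the unfinished epoch takes fewer than $2\tau L$. Hence $D\le4\tau gL$. Either $g=1$ or $L=N/2$, so
$$L\ge\frac{\min\{D,N\}}{4\tau}.\tag{S4}$$

Dyadic cubes are nested, so the first $D$ layers factor over the cubes of side $\min\{2L,N/2\}$. There are at most $n/2$ such blocks, each with at most $2^{k+1}L^k$ qubits. In every epoch, a path in a block is active in at least one cube. By Lemma S5, each block has
$$w\ge g\,\delta^kL^{k+1}\ge\gamma L^kD,\qquad\gamma=\frac{\delta^k}{4\tau}.$$

Different blocks receive independent features, so their divergences add. Theorem 2 and $\log(1+x)\le2x$ give
$$\Delta(\mathcal C,\sigma)\le n\exp\big(2^{k+1}L^k-\gamma\sigma^2L^kD\big).$$
Put $C=2^{k+2}/\gamma$, which exceeds $\tau$. For $D\ge C(1+\sigma^{-2})$ the exponent is at most $-\gamma\sigma^2L^kD/2$. By (S4), part (a) holds with $c=\gamma/(2(4\tau)^k)$.

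**5) Proof of part (b).** The *cone* of qubit $j$ is obtained by starting with $\{j\}$ and going through the gates in order. Whenever a two-qubit gate touches the current set, both of its qubits are added.

**Lemma S6.** *Consider a circuit of depth $D$ whose entanglers are products of arbitrary two-qubit unitaries. Let all variances equal $\sigma^2$, and let the means be arbitrary. Suppose $J$ qubits have pairwise disjoint cones of size at most $v$, and put $\kappa=e^{3\sigma^2Dv}$.*

*Then there are traceless Hermitian operators $O_j$, supported on these cones, with $\|O_j\|_\infty^2\le\kappa$ and*
$$\operatorname{Tr}\big[O_S\,\Phi(\rho)\big]=\operatorname{Tr}[Z_S\,\rho],\qquad O_S=\prod_{j\in S}O_j,$$
*for every state $\rho$ and every subset $S$ of the $J$ qubits. Moreover, $D_2(\bar\rho\|\mathbb 1)\ge J/\kappa$.*

*Proof.* Let $\Psi=(\Phi^\dagger)^{-1}$ and $O_j=\Psi(Z_j)$. By Lemma S1, $\Psi$ is obtained from $\Phi$ by keeping the entanglers and replacing each averaged rotation by
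$$O\ \mapsto\ \mathcal R_\mu\Big(\frac{1+\lambda^{-1}}2\,O+\frac{1-\lambda^{-1}}2\,GOG\Big),\qquad\lambda=e^{-\sigma^2/2}.$$
This map acts on one qubit, fixes the identity, and preserves trace and Hermiticity. It increases the operator norm by a factor of at most $\lambda^{-1}$. So $O_j$ is supported on the cone of $j$. At most $3Dv$ rotations act there, which gives the norm bound.

Since the cones are disjoint, no gate acts on two of the evolving operators. Hence $\Psi(Z_S)=O_S$, and the trace identity follows.

The operators $O_S$ are pairwise orthogonal, with $\|O_S\|^2\le\kappa^{|S|}$ and $\langle O_S,2^n\bar\rho\rangle=1$. By Bessel's inequality,
$$2^{D_2(\bar\rho\|\mathbb 1)}=\|2^n\bar\rho\|^2\ge\sum_S\kappa^{-|S|}=(1+1/\kappa)^J.$$
Finally, $\log(1+x)\ge x$ on $[0,1]$. ∎

In an $r$-local circuit, discard the last entangler. Every cone then has radius at most $r(D-1)$, and so has size at most $v=\min\{(2rD)^k,n\}$. The qubits whose coordinates are all congruent to 1 modulo $2rD$ have disjoint cones. There are $J=\lceil N/(2rD)\rceil^k\ge n/v$ of them. For every $D$, therefore,
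$$D_2(\bar\rho\,\|\,\mathbb 1)\ge\frac J\kappa\ge\frac nv\,e^{-3\sigma^2Dv}.\tag{S5}$$
If $\sigma^2D\ge1$, then $v\le e^{\sigma^2Dv}$, which proves part (b). ∎

## D Proof of Theorem 4

**1) A gate with two rounds.** On four qubits, let $F$ apply the CNOT gates $1\to2$ and $3\to4$, followed by $2\to3$ and $4\to1$. It maps
$$X_1\mapsto X_1X_2X_3,\qquad X_2\mapsto X_2X_3,\qquad Z_1\mapsto Z_4Z_1,\qquad Z_2\mapsto Z_4Z_1Z_2,$$
and the same holds with all indices shifted by two modulo four. So no string of weight one is mapped to a string of weight one. Every non-identity string thus occupies at least three of the eight input and output legs of $F$.

**2) The wiring.** Take the vertex set $\mathbb Z_{53}\times\{1,\dots,m\}$, and give each vertex four inputs and four outputs. Join the outputs of level $t$ to the inputs of level $t+1$ by independent uniformly random matchings. Put $\eta=(2544e)^{-4}$.

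Let $s\le\eta m$. We take a union bound over sets of $s$ vertices and over subsets of their $4s$ outputs. The probability that some $s$ vertices span more than $5s/4$ edges is at most
$$\Big(\frac{53em}{s}\Big)^s\,2^{4s}\Big(\frac sm\Big)^{5s/4}\le3^{-s}.$$
These probabilities sum to less than 1. Fix matchings for which every set of $s\le\eta m$ vertices spans at most $5s/4$ edges.

On $4m$ qubits, let $E_d$ consist of $m$ disjoint copies of $F$, indexed by level $d\bmod53$. The matching specifies which qubits are grouped together in the next layer, so no swaps are needed.

**3) Proof of part (a).** Fix a path, and let $a_d\in[1,m]$ be the number of gates of $E_d$ that it occupies. For a layer $d$ and $0\le t\le26$, put $V_t=\sum_{|i-d|\le t}a_i$. The layers involved lie in distinct levels.

For $t\ge1$, each gate counted by $V_{t-1}$ has at least three occupied legs, all leading to gates counted by $V_t$. So the gates counted by $V_t$ span at least $\frac32V_{t-1}$ edges. If $V_{26}\le\eta m$, it follows that $V_t\ge\frac65V_{t-1}$ for all $t\le26$. Then $V_{26}\ge(6/5)^{26}a_d>106\,a_d$, and some layer $i$ with $|i-d|\le26$ has $a_i\ge2a_d$.

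Such a doubling can occur at most $\lfloor\log m\rfloor$ times in succession. Starting from the middle of any $53\lfloor\log(2m)\rfloor$ consecutive layers, we therefore reach a window inside them with $V_{26}>\eta m$. Every occupied gate has an occupied input, so the path pays more than $\eta m$ in these layers.

Put $m_0=\lceil2\ln n\rceil$. Split the qubits into blocks of sizes $4m$ with $m_0\le m\le2m_0$, and use the circuit above in each block. Take
$$D=53\,\lfloor\log(4m_0)\rfloor\,\Big\lceil\frac4{\eta\sigma^2}\Big\rceil=O(\log\log n).$$
Each block has $\sigma^2w\ge4m$. By Theorem 2, its divergence is at most $2\cdot16^me^{-4m}\le2e^{-m}\le2/n^2$. Summing over at most $n/4$ blocks proves (a).

**4) Proof of part (b).** Put $v=2^{rD}\le\sqrt{\log n}$. Each cone has at most $v$ qubits. Following the gates backwards shows that each qubit lies in at most $v$ cones. A greedy choice therefore gives $J\ge n/v^2$ disjoint cones. Lemma S6 yields $\Delta(\mathcal C,\sigma)\ge nv^{-2}e^{-3\sigma^2Dv}=n^{1-o(1)}$.

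**5) Proof of part (c).** One round fixes the letter $X$ on each CNOT target and the letter $Z$ on every other qubit. Set all variances to $\sigma^2$. Choose means in $\{0,\pi/2\}$ so that each column turns the current letter on each qubit, initially $Z$, into the letter fixed by the next round.

Through the three rotations $R_z,R_y,R_z$, the required routes are
$$Z\to Z\to Z\to Z,\qquad Z\to Z\to X\to X,\qquad X\to X\to Z\to Z,\qquad X\to Y\to Y\to X.$$
Each costs at most 2. So $\Phi(Z_S)$ is a multiple of one string with support $S$, and its coefficient has modulus at least $e^{-D\sigma^2|S|}$. By (S1), $2^{D_2(\bar\rho\|\mathbb 1)}\ge(1+e^{-2D\sigma^2})^n$. ∎

## E Proof of Corollary 3.1 and Proposition 6

Choose $C_1$ large enough. For large $n$ and $D\ge C_1(\log n)^{1/(k+1)}$, Theorem 3(a) then gives $\Delta(\mathcal C,\sigma)\le1/n$.

Choose $c_1$ small enough that $D\le c_1(\log n)^{1/(k+1)}$ implies $3\sigma^2D(2rD)^k\le\frac13\ln n$. For these depths and large $n$, (S5) gives $J/\kappa\ge\sqrt n$ for every $r$-local circuit. Together, the two estimates prove Corollary 3.1.

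For Proposition 6(a), condition on $\boldsymbol u$. The data are then $\sigma$-IGD, and the Cauchy–Schwarz inequality gives
$$\|\bar\rho-\mathbb 1\|_1\le\sqrt{2^{D_2(\bar\rho\|\mathbb 1)}-1}\le\sqrt{2^{1/n}-1}\le n^{-1/2}.$$
By convexity, this bound survives averaging over $\boldsymbol u$, so it holds for each $\bar\rho_y$. Every POVM satisfies $\sum_y\operatorname{Tr}(\Pi_y\mathbb 1)=1$, which proves (a).

For (b), give the first class arbitrary means and variances $\sigma^2$. Obtain the second class by adding $\pi$ to the mean of every $R_y$ rotation in the first column. Up to a phase, this replaces the initial state $|0\rangle^{\otimes n}$ by $|1\rangle^{\otimes n}$.

Undo the last entangler and measure the observable $\sum_jO_j$ of Lemma S6. Its mean is $J$ in the first class and $-J$ in the second. In both classes $O_iO_j$ has mean 1 for $i\ne j$, so the terms are uncorrelated and the variance is at most $J\kappa$. By Chebyshev's inequality, the sign of the outcome identifies the class except with probability at most $\kappa/J\le n^{-1/2}$. ∎
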